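# Existence of a Control Barrier Function Is Undecidable for a Three-Dimensional Double Integrator With Bounded Input and One Convex Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one can decide if an input-constrained linear system has a control barrier function (CBF) that certifies a given initial set. The system is a point mass whose acceleration lies in the Euclidean unit ball, and the obstacle is a single convex polytope. In three dimensions the question is undecidable, for one fixed obstacle and initial sets that are finite unions of triangles. In six dimensions it is undecidable with convex data only: the obstacle varies and the initial set is a parallelogram. In all our instances, each initial state can be kept safe by a constant input. Either a polynomial CBF and a polynomial controller exist, or no controller whose trajectories depend continuously on the initial state is safe. For these problem classes, polynomial CBFs therefore have no computable degree bound, and no semi-definite program computed from the data is lossless. The proofs rest on an exact criterion for safety under continuous controllers with memory. The criterion is decidable in the plane for polyhedral data. It reduces to one separating hyperplane when the initial set is a product of compact convex sets of positions and velocities.

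## I. Introduction

A control barrier function (CBF) certifies safety by describing a set that contains the initial states, excludes the unsafe states, and can be made invariant with admissible inputs [2], [3]. Searching for the function and the controller together is in general a non-convex problem. Wang, Margellos, Papachristodoulou and De Persis [1] made it a single convex program for linear systems, using quadratic CBFs and affine controllers. Their test problem is an omni-directional vehicle with a Euclidean acceleration bound and a polytopic obstacle. They propose polynomials of higher degree as a next step.

Infeasibility of such a program does not say whether the template is too small or no CBF exists. The natural goal is a *complete* method, which returns a CBF whenever there is one and otherwise reports that there is none. Linear dynamics and convex data make this goal look attainable. We prove that it is not attainable, already for the three-dimensional version of the vehicle of [1].

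### A. Motivating Cases

Both cases concern $\ddot q=u$ in the plane, with $|u|\le1$.

**Case 1 (Safe states without a CBF).** Let the obstacle be the unit disc. The vehicle starts at $(10,y)$, where $|y|\le10$, with velocity $(-5,0)$. Take a unit vector $n=(n_0,n_1)$. Under the constant input $u=n$, the minimum over time of $n^\top q-1$ is
$$10n_0+yn_1-1-12.5\max\{n_0,0\}^2. \tag{1}$$
This is at least $1$ if $n_0=0.4$ and $yn_1\ge0$. So every initial state can swerve to safety.

However, no single $n$ makes (1) positive for both $y=10$ and $y=-10$. That would require $|n_1|<0.1$, in which case (1) is negative. Corollary 1 will show that, as a result, there is no CBF of any degree. The choice between left and right cannot be made continuously.

**Case 2 (Braking bends convex sets).** Consider the segment of initial states $q=(1+\omega,\omega)$, $\dot q=(-1-\omega,0)$, with $|\omega|\le1/2$. Under full braking the vehicle stops at $(\tfrac12-\tfrac12\omega^2,\omega)$. A convex initial set thus produces a parabola of stopping points. We will show that this one nonlinearity is enough to encode the word problem for groups.

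### B. Related Work

Convex synthesis is available for several restricted classes of sets. Besides the quadrics of [1], Legat and Jungers [4] treat convex invariant sets of linear systems through their support functions. For a double integrator and a convex obstacle, CBFs have been built from a separating hyperplane, with the hyperplane chosen by optimization [5], [6]. The function (3) below is the braking-distance barrier used in [5]. We show that it gives an exact criterion for continuous controllers with memory.

A second line of work derives topological necessary conditions for safe feedback and for CBFs [7], [8]. These conditions can rule out a given set, but they are not decision procedures.

A third line concerns complexity. Verifying a given CBF is NP-hard [9], and verifying control invariance of a given polytope is coNP-complete [10]. Both verification problems are decidable. Undecidability is known for stability of saturated discrete-time systems [11], and for reachability of discrete-time linear systems with non-convex input sets [12]. There the difficulty lies in individual trajectories over unbounded time. In our setting, safety of an individual state is decided by an explicit formula.

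Our reductions draw on ideas from outside control. Extendability of continuous maps is undecidable [13], and so is robust solvability of equations [14]. Contractibility of loops was used to prove undecidability in distributed computing [15]. Encoding multiplication by commuting words and letter counts goes back to Büchi and Senger [16], and was developed for groups by Ciobanu and Garreta [17]. The new work here is to realize such problems with a double integrator and one convex obstacle, and to turn their solutions into memoryless controllers and CBFs.

### C. Contribution

For the system $\ddot q=u$, $|u|\le1$, in $\mathbb R^d$, with one compact convex obstacle, we prove the following.

1. For each $d\ge3$ there is a fixed polytopic obstacle for which existence of a CBF is undecidable, given an initial set that is a finite union of triangles (Theorem 3).
2. For each $d\ge6$ existence is undecidable given a convex polytopic obstacle and a *convex* initial set (Theorem 2).
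3. A compact initial set can be kept safe by a continuous controller, with memory allowed, exactly when a braking direction can be selected continuously (Theorem 1). For polyhedral data this property is decidable if and only if $d\le2$.

The first two results hold equally for polynomial and for continuously differentiable CBFs. They also hold for locally Lipschitz static, time-varying and dynamic safe controllers.

### D. Organization

Section II fixes definitions and lists the results we use. Section III proves the exact criterion and treats two decidable cases. Section IV proves the undecidability theorems. Section V closes with open questions.

## II. Preliminaries

### A. Notation

The Euclidean norm is $|\cdot|$. For a real number $s$, let $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$. Coordinates in $\mathbb R^d$ are numbered $0,\dots,d-1$, and $e_0$ is the first basis vector. The nearest-point projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$. Polytopes are compact and convex, and may have empty interior. A polytope is rational if its vertices are.

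### B. Safety and CBF

The system is
$$\dot q=v,\qquad \dot v=u,\qquad |u|\le1, \tag{2}$$
with state $x=(q,v)\in\mathbb R^{2d}$. The obstacle $\mathcal O\subset\mathbb R^d$ is nonempty, compact and convex, with support function $h(n)=\max_{y\in\mathcal O}n^\top y$. The safe set is $\mathcal S=\{x:q\notin\mathcal O\}$. The initial set $\mathcal I$ is nonempty and compact.

**Definition 1.** Let $b:\mathbb R^{2d}\to\mathbb R$ be continuously differentiable, and let $\mathcal B=\{x:b(x)\ge0\}$. Then $b$ is a *CBF* if $\mathcal I\subseteq\mathcal B\subseteq\mathcal S$ and, wherever $b(x)=0$,
$$\nabla b(x)\ne0,\qquad \max_{|u|\le1}\nabla b(x)^\top(v,u)\ge0 .$$

To make the results independent of the details of this definition, we use one stronger and one weaker property.

**Definition 2.** A *strict polynomial co-design* consists of polynomials $b(x)$ and $u(x)$ with rational coefficients such that:

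- $\mathcal B$ is a compact subset of $\mathcal S$, and $b>0$ on $\mathcal I$;
- $|u(x)|<1$ on $\mathcal B$;
- $\nabla b(x)^\top(v,u(x))>0$ wherever $b(x)=0$.

**Definition 3.** The pair $(\mathcal O,\mathcal I)$ is *continuously safe* if the following holds for every $T>0$. One can assign an admissible input signal to each $x\in\mathcal I$ so that the resulting state lies in $\mathcal S$ and is continuous in $(x,t)\in\mathcal I\times[0,T]$.

A strict polynomial co-design provides a CBF. Any safe locally Lipschitz feedback provides continuous safety. This includes time-varying feedback, and dynamic feedback with a continuous initialization.

**Lemma 1.** If a CBF exists, then $(\mathcal O,\mathcal I)$ is continuously safe.

*Proof.* Fix $T$ and $\eta\in(0,1]$. At every zero $x$ of $b$ there are $u$ and $w$, with $|u|\le1$ and $|w|\le\eta$, such that $\nabla b(x)^\top((v,u)+w)>0$. This condition is open in $x$ and convex in $(u,w)$. A partition of unity therefore gives smooth maps $u(x)$ and $w(x)$ that obey the same bounds and satisfy the inequality at all zeros of $b$.

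Solutions of $\dot x=(v,u(x))+w(x)$ from $\mathcal I$ stay in $\mathcal B$. On $[0,T]$ they stay in a compact subset of $\mathcal B$ that does not depend on $\eta$, and so they keep a fixed positive distance from the obstacle. Apply their input signals to (2). The resulting trajectories are continuous in $(x,t)$, and the positions change by at most $\eta(T+T^2/2)$. They are safe when $\eta$ is small. ∎

An *instance* is a rational polytope $\mathcal O$ together with a finite union $\mathcal I$ of rational polytopes. We call it *positive* if it has a strict polynomial co-design, and *negative* if it is not continuously safe. By Lemma 1, a negative instance has no CBF.

### C. Results Used

**(F1)** First-order statements about the reals with rational coefficients are decidable, and cylindrical algebraic decompositions are computable [18].

**(F2)** There is a finite two-dimensional simplicial complex $P$ for which no algorithm decides whether a closed edge path is contractible. This is the Novikov–Boone theorem [19], applied to the complex of a group presentation.

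**(F3)** No algorithm decides whether a finite system of equations of the forms $z_i=1$, $z_i+z_j=z_k$ and $z_iz_j=z_k$ has an integer solution [20].

**(F4)** Let $x^*$ be an asymptotically stable equilibrium of a locally Lipschitz vector field, with region of attraction $\mathcal G$. There is a smooth $W\ge0$ on $\mathcal G$ with compact sublevel sets, $W(x^*)=0$, and $\dot W<0$ on $\mathcal G\setminus\{x^*\}$. This is Kurzweil's theorem [21, Theorem 4.17].

**(F5)** Consider a map from a finite complex to $\mathbb R^k$ that is affine on each simplex. If it is injective, it stays injective when the vertex images are perturbed slightly. It is injective if the complex has dimension two, $k\ge5$, and the vertex images are in general position [22].

## III. An Exact Criterion for Continuous Safety

For $n\ne0$ define the *braking clearance*
$$\beta(x,n)=n^\top q-h(n)-\frac{(n^\top v)_-^2}{2|n|}. \tag{3}$$
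For a unit vector $n$ we have
$$\beta(x,n)=\min_{t\ge0}\Big[n^\top(q+tv)+\tfrac12t^2\Big]-h(n). \tag{4}$$
Hence, if $\beta(x,n)>0$, the constant input $u=n$ keeps $x$ safe for all time. A general safe trajectory may curve around the obstacle. The next theorem shows that this gives no advantage, even for a continuous family of trajectories.

**Theorem 1.** The pair $(\mathcal O,\mathcal I)$ is continuously safe if and only if there is a continuous unit vector field $n$ on $\mathcal I$ with $\beta(x,n(x))>0$ for all $x\in\mathcal I$.

*Proof.* Sufficiency follows from (4): the controller stores $n(x(0))$ and applies it.

For necessity, choose $T>\max_{\mathcal I}|v|$ and take trajectories as in Definition 3. Let $\nu$ be the unit vector from $\Pi_{\mathcal O}(q(t))$ to $q(t)$. It is continuous in $(x,t)$. By compactness there is $\delta>0$ with
$$\nu^\top q-h(\nu)=\operatorname{dist}(q,\mathcal O)\ge\delta .$$
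Along each trajectory, solve backwards in time
$$\dot p=-\delta^{-1}(p^\top v)_+\,\nu,\qquad p(T)=\nu(T).$$
The right-hand side is continuous and uniformly Lipschitz in $p$. So $p(0)$ depends continuously on the initial state.

The function $g(t)=p^\top q-h(p)$ is Lipschitz. Since $h(p+s\nu)\le h(p)+sh(\nu)$ for $s\ge0$, we have almost everywhere
$$-\dot g\ \ge\ \delta^{-1}(p^\top v)_+\big(\nu^\top q-h(\nu)\big)-p^\top v\ \ge\ 0 .$$
Thus $g\ge g(T)>0$ on $[0,T]$. In particular $p(0)\ne0$, and $n(x)=p(0)/|p(0)|$ is continuous.

If $n^\top v(0)\ge0$, then $\beta(x,n)=g(0)/|p(0)|>0$. Otherwise put $t_0=-n^\top v(0)\in(0,T)$. The input bound gives $n^\top v(t)\le0$ on $[0,t_0]$, so $p$ is constant on this interval by uniqueness. Therefore
$$0<\frac{g(t_0)}{|p(0)|}=n^\top q(t_0)-h(n)\le n^\top q(0)-\tfrac12t_0^2-h(n)=\beta(x,n).\qquad∎$$

The initial set in the vehicle example of [1] is a product of convex sets of positions and velocities. For such sets, confining the vehicle to one half-space loses nothing.

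**Corollary 1.** Let $\mathcal I=\mathcal Q\times\mathcal V$, with $\mathcal Q,\mathcal V\subset\mathbb R^d$ compact and convex. The following are equivalent:

1. A CBF exists.
2. The pair $(\mathcal O,\mathcal I)$ is continuously safe.
3. Some unit vector $n$ satisfies $\beta(x,n)>0$ for all $x\in\mathcal I$.

*Proof.* Lemma 1 gives 1) ⇒ 2). Assume 2), and take $n(\cdot)$ from Theorem 1. The set-valued map
$$x\mapsto\operatorname*{argmin}_{q'\in\mathcal Q}n(x)^\top q'\ \times\ \operatorname*{argmin}_{v'\in\mathcal V}n(x)^\top v'$$
has a closed graph and nonempty convex values. By Kakutani's theorem [23] it has a fixed point $\bar x$. Put $n=n(\bar x)$. The clearance is nondecreasing in $n^\top q$ and in $n^\top v$. Hence $\beta(x,n)\ge\beta(\bar x,n)>0$ on $\mathcal I$, which is 3).

Given 3), let $b(x)=\beta(x,n)-\min_{\mathcal I}\beta(\cdot,n)$. Then $\mathcal I\subseteq\mathcal B\subseteq\mathcal S$ and $\nabla_qb=n\ne0$. The input $u=n$ gives $\dot b=(n^\top v)_+\ge0$. ∎

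**Corollary 2.** For $d\le2$, continuous safety of an instance is decidable.

*Proof.* We may assume $\mathcal I\subseteq\mathcal S$. Fix a vertex $o$ of $\mathcal O$. Positive clearance implies $n^\top(q-o)>0$. For $d=1$ this determines $n$, and (F1) applies.

For $d=2$, such an $n$ is a positive multiple of $(q-o)+y(q-o)^\perp$ for a unique $y\in\mathbb R$. Positive clearance defines a relatively open semi-algebraic set $E\subseteq\mathcal I\times\mathbb R$. We must decide whether $E$ contains the graph of a continuous function $y(x)$.

Compute a cylindrical decomposition adapted to $E$ and $\mathcal I\times\mathbb R$. Over each cell of $\mathcal I$, the fibre of $E$ consists of a fixed number of open intervals with continuous endpoints. Choose one interval for each cell, and let $E'$ be the union of the choices. There are finitely many such sets $E'$.

If some $E'$ is relatively open, a partition of unity gives a continuous selection, because its fibres are convex. Conversely, a continuous selection uses one interval over each cell, since cells are connected. The corresponding $E'$ is open. Indeed, for $(x,y')\in E'$, the compact segment from $y(x)$ to $y'$ has a neighbourhood that lies in all nearby fibres of $E$. It thus suffices to test each $E'$ for openness, using (F1). ∎

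## IV. Undecidability of Co-Design

Section IV-A shows how to encode a selection problem in the surface of a convex obstacle, and how to obtain a polynomial co-design from a suitable feedback. Sections IV-B and IV-C construct the two selection problems.

### A. Encoding Selection Problems

The nominal motion starts at $q=e_0$ with $v=-e_0$, and stops at $e_0/2$ under full braking. The obstacle will be a small perturbation of the ball of radius $1/2$.

For a parameter $\theta=(a_0,a,\omega,\chi)\in\mathbb R\times\mathbb R^{d-1}\times\mathbb R\times\mathbb R$ and a scale $\epsilon>0$, define the initial state $x_\theta=(q,v)$ by
$$q=(1+\epsilon^3\omega+\epsilon^6a_0,\ \epsilon^4a),\qquad v=(-1-\epsilon^3\omega,\ \epsilon^7\chi,0,\dots,0). \tag{5}$$
The map $\theta\mapsto x_\theta$ is affine. For $\xi\in\mathbb R^{d-1}$ put
$$\ell_\theta(\xi)=a_0-\tfrac12\omega^2+a^\top\xi .$$
For $|\xi|\le\epsilon^{-2}$ put $n(\xi)=\big(\sqrt{1-\epsilon^4|\xi|^2},\ \epsilon^2\xi\big)$.

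**Lemma 2.** Let $\phi:\mathbb R^{d-1}\to[0,\infty)$ be Lipschitz and semi-algebraic over $\mathbb Q$. Let $R\ge1$ and $\mu>0$ be rational. One can compute a rational $\epsilon\in(0,1/(100R)]$ and a rational polytope $\mathcal O\subseteq\{|q|\le3/4\}$ such that, for all $|\theta|\le R$:

(a) If $n=(n_0,\epsilon^2\xi)$ is a unit vector and $\beta(x_\theta,n)>-\epsilon^7$, then $\ell_\theta(\xi)>\phi(\xi)$.

(b) If $|\xi|\le R$ and $\ell_\theta(\xi)\ge\phi(\xi)+\mu$, then $\beta(x_\theta,n(\xi))>\epsilon^7$.

*Proof.* By (F1), these requirements can be checked for each candidate $(\epsilon,\mathcal O)$. It is therefore enough to show that $\mathcal O$ exists for all small $\epsilon$.

Let $L$ be a Lipschitz constant of $\phi$. On unit vectors $n=(n_0,\epsilon^2\xi)$ define $f(n)=\epsilon^6\phi(\xi)$. This function has Lipschitz constant $L\epsilon^4$. Let $\mathcal O_0$ be the convex hull of the points $(\frac12+f(n'))n'$ with $|n'|=1$. Writing $\Delta=|n-n'|$, we have
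$$\big(\tfrac12+f(n')\big)n^\top n'\le\tfrac12+f(n)+L\epsilon^4\Delta-\tfrac14\Delta^2\le\tfrac12+f(n)+L^2\epsilon^8 .$$
So the support function of $\mathcal O_0$ lies between $\frac12+f$ and $\frac12+f+L^2\epsilon^8$.

Form the Minkowski sum of $\mathcal O_0$ and the ball with radius $3R\epsilon^3$ and centre $-3R\epsilon^3e_0$. Let $\mathcal O$ be a rational polytope between the $3R\epsilon^7$-neighbourhood and the $4R\epsilon^7$-neighbourhood of this sum. For small $\epsilon$ it lies in $\{|q|\le3/4\}$, and
$$h(n)=\tfrac12+\epsilon^6\phi(\xi)+3R\epsilon^3(1-n_0)+E_1,\qquad 3R\epsilon^7\le E_1\le5R\epsilon^7. \tag{6}$$

Let $T=1+\epsilon^3\omega$ and $F=n^\top(q+Tv)+T^2/2$. Substituting (5) gives
$$F=\tfrac12+\epsilon^6\ell_\theta(\xi)+E_2,\qquad E_2=(1-n_0)(T^2-T-\epsilon^6a_0)+T\epsilon^7\chi n_1. \tag{7}$$
Here $|E_2|\le3R\epsilon^3(1-n_0)+2R\epsilon^7$. By (3) and (4),
$$F-h(n)-\tfrac12(T+n^\top v)^2\ \le\ \beta(x_\theta,n)\ \le\ F-h(n).$$
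The upper bound, with (6) and (7), yields $\beta\le\epsilon^6(\ell_\theta(\xi)-\phi(\xi))-R\epsilon^7$. This proves (a).

For $n=n(\xi)$ with $|\xi|\le R$, both $1-n_0$ and $T+n^\top v$ are $O(\epsilon^4)$. The lower bound then gives $\beta\ge\epsilon^6(\ell_\theta(\xi)-\phi(\xi))-O(\epsilon^7)$, uniformly in $\theta$ and $\xi$. This proves (b). ∎

The controller in Theorem 1 remembers a direction. To obtain a CBF, we need a feedback that recovers this direction from the current state.

**Lemma 3.** In the setting of Lemma 2, let $\mathcal I$ be a compact set of states $x_\theta$ with $|\theta|\le R$. Let $\kappa:\mathbb R^{2d}\to\mathbb R^d$ be locally Lipschitz with $|\kappa|\le1$. Suppose that for each $x_\theta\in\mathcal I$ there is $\xi$ as in Lemma 2(b) with the following property: along the trajectory from $x_\theta$ with constant input $n(\xi)$, we have $\kappa(x(t))=n(\xi)$ for $0\le t\le3$. Then a strict polynomial co-design exists.

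*Proof.* By uniqueness, the constant-input trajectories are the closed-loop trajectories of $\kappa$ on $[0,3]$. They are safe by Lemma 2(b). Since $R\epsilon\le1/100$, their components $q_0$ and $v_0$ are within $10^{-4}$ of $1-t+t^2/2$ and $t-1$. Each therefore reaches $q_0=2$ before time $3$, with $v_0\ge3/2$.

*Step 1: Stabilization.* For $k\in(0,1)$, let $\kappa'$ be the projection of $-k^2(q-4e_0)-2kv$ onto the unit ball. Define
$$\bar\kappa=(1-\lambda)\kappa+\lambda\kappa',\qquad\lambda=\Pi_{[0,1]}(q_0-2).$$
While a trajectory of $\bar\kappa$ crosses $2\le q_0\le3$, the input bound gives $v_0^2\ge9/4-2$. So it reaches $q_0=3$ within two time units, with $v_0>0$. Its state $(\bar q,\bar v)$ at that moment is bounded independently of $k$. From there, the unsaturated linear law gives
$$q(t)-4e_0=e^{-kt}\big[(1+kt)(\bar q-4e_0)+t\bar v\big].$$
This solution satisfies $q_0(t)\ge3$, and its acceleration is $O(k)$ uniformly in $t$. For small $k$ it is the true closed-loop solution. Hence $\bar\kappa$ steers $\mathcal I$ safely to the asymptotically stable equilibrium $(4e_0,0)$.

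*Step 2: A smooth barrier.* Multiply the closed-loop vector field by $\min\{1,\operatorname{dist}(q,\mathcal O)\}$. Unsafe states become equilibria, and safe trajectories are only reparameterized. The new region of attraction satisfies $\mathcal I\subseteq\mathcal G\subseteq\mathcal S$. Take $W$ from (F4), and choose $c>\max_{\mathcal I}W$. Under $\bar\kappa$ we have $\dot W<0$ on the compact set $\{W=c\}$.

Let $\mathcal K=\{W\le c+1\}$. Choose a smooth function $b_0$ on $\mathbb R^{2d}$ that equals $c-W$ on $\mathcal K$ and is at most $-1$ elsewhere.

*Step 3: Polynomials.* Choose an integer $r$ with $\mathcal K\subseteq\{|x|\le r\}$. Approximate $b_0$ in $C^1$ on $\{|x|\le3r\}$ by a rational polynomial $b_1$, and set
$$b=b_1-\big(|x|/(2r)\big)^{2N}.$$
For a close approximation and large $N$, the polynomial $b$ is negative outside $\mathcal K$ and is $C^1$-close to $c-W$ on $\mathcal K$. Thus $b>0$ on $\mathcal I$, and $\dot b>0$ under $\bar\kappa$ on the compact set $\{b=0\}$. Finally, take a small $\eta>0$ and approximate $(1-\eta)\bar\kappa$ uniformly on $\mathcal B$ by a rational polynomial $u$. ∎

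### B. Convex Initial Sets

By Corollary 1, a hard convex initial set must couple position and velocity. We use the coupling of Case 2, which appears as the term $-\omega^2/2$ in $\ell_\theta$.

**Theorem 2.** Fix $d\ge6$. There is an algorithm that converts a closed edge path $\gamma$ in the complex $P$ of (F2) into an instance $(\mathcal O,\mathcal I)$ such that:

1. The set $\mathcal I$ is a parallelogram, and each of its states is kept safe by some constant input.
2. The instance is positive if $\gamma$ is contractible, and negative otherwise.

In particular, existence of a CBF for (2) is undecidable for convex obstacles and convex initial sets.

*Proof.* *Step 1: A complex with two barriers.* Take the rectangle $[-20,20]\times[-3,3]$, with coordinates $(r,s)$, and remove the open square $(-1,1)^2$. Let $\Gamma_0$ be the mapping cylinder of a map that wraps the boundary of this square along $\gamma$ in $P$. Glue $\Gamma_0$ into the hole, and call the result $\Gamma$. It deformation retracts onto $P$. The boundary of the hole is contractible in $\Gamma$, or in $\Gamma_0$, exactly when $\gamma$ is contractible in $P$.

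Define two disjoint subsets of the rectangle by
$$C_+=\big([-20,-15]\times[-3,2]\big)\cup\big([-20,12]\times\{2\}\big),\qquad C_-=-C_+ .$$
Triangulate $\Gamma$ with $C_\pm$ and $\Gamma_0$ as subcomplexes. Extend $r$ to $\Gamma_0$, affinely on simplices, with $|r|\le1$ there. Let $w$ be affine on simplices, with value $-5$ at the vertices of $C_+$, value $5$ at those of $C_-$, and value $0$ at all others. Then $w\ge0$ on the edge $s=3$, and $w\le0$ on the edge $s=-3$.

For $(\tau,\sigma)\in\Theta=[-20,20]\times[-1,1]$ and $z\in\Gamma$, put
$$G(\tau,\sigma,z)=4-\tfrac12(\tau-r(z))^2+\sigma w(z).$$

*Step 2: If $\gamma$ is contractible, some continuous $z:\Theta\to\Gamma$ has $G\ge1$.* Send $(\tau,\sigma)$ to $(\tau,\Pi_{[-3,3]}(15\sigma))$ whenever this point is outside the hole. Fill the remaining part of $\Theta$ with a contraction in $\Gamma_0$. If $|\sigma|\le1/5$, then $|\tau-r|\le2$ and $|\sigma w|\le1$. If $|\sigma|\ge1/5$, then $r=\tau$ and $\sigma w\ge0$. In both cases $G\ge1$.

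*Step 3: If some continuous $z:\Theta\to\Gamma$ has $G>-0.1$, then $\gamma$ is contractible.* The inequality implies $|\tau-r(z)|<5$. It also implies that $z$ avoids $C_+$ when $\sigma=1$, and avoids $C_-$ when $\sigma=-1$.

The path $z(\cdot,1)$ starts at a point with $r<-15$, and hence with $s>2$. For $\tau\le6$ it has $r<11$, so $C_+$ confines it to $\{s>2\}$. By symmetry, $z(\tau,-1)$ lies in $\{s<-2\}$ for $\tau\ge-6$. Moreover, $r>1$ whenever $\tau\ge6$, and $r<-1$ whenever $\tau\le-6$.

The loop $z|_{\partial\Theta}$ therefore consists of four consecutive arcs, lying in the convex subsets $\{s>2\}$, $\{r>1\}$, $\{s<-2\}$ and $\{r<-1\}$ of the rectangle. It goes once around the hole. Since $z$ contracts this loop in $\Gamma$, the path $\gamma$ is contractible.

*Step 4: The instance.* By (F5), compute a rational embedding $j:\Gamma\to\mathbb R^{d-1}$, affine on simplices, with $|j_1-r|\le10^{-3}$ and $|j_2-w|\le10^{-3}$.

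Triangulate a large cube with mesh below $10^{-3}$, so that $j(\Gamma)$ is a full subcomplex in its interior. The open star of $j(\Gamma)$ retracts onto $j(\Gamma)$ by discarding the other barycentric coordinates and renormalizing. This retraction moves points by less than $10^{-3}$. Compute a rational $\delta\in(0,10^{-3})$ such that the star contains the $\delta$-neighbourhood of $j(\Gamma)$. Define
$$\phi(\xi)=\tfrac12\min\{\xi_1^2,21^2\}+(21+240/\delta)\operatorname{dist}(\xi,j(\Gamma)).$$
Identify $(\tau,\sigma)\in\Theta$ with the parameter
$$a_0=4,\qquad a=(\tau,\sigma,0,\dots,0),\qquad\omega=\tau,\qquad\chi=0 .$$
Apply Lemma 2 with $\mu=1/2$ and with $R$ larger than $\max_\Theta|\theta|$ and $1+\max_\Gamma|j|$. Let $\mathcal I=\{x_\theta:\theta\in\Theta\}$, which is a parallelogram.

We have
$$\ell_\theta(\xi)-\tfrac12\xi_1^2=4-\tfrac12(\tau-\xi_1)^2+\sigma\xi_2 . \tag{8}$$
In the range $|\xi_1|\le21$, changing $\xi_1$ and $\xi_2$ by at most $2\cdot10^{-3}$ changes (8) by less than $0.1$. In particular, $\ell_\theta-\phi$ at $j(z)$ is within $0.1$ of $G(\tau,\sigma,z)$. For every $(\tau,\sigma)$, one of the points $z=(\tau,\pm3)$ has $G\ge4$. Lemma 2(b) now gives assertion 1).

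*Step 5: Continuous safety implies contractibility.* Theorem 1 and Lemma 2(a) give a continuous $\xi$ on $\Theta$ with $\ell_\theta(\xi)>\phi(\xi)$. Since $\ell_\theta(\xi)\le240+21\operatorname{dist}(\xi,j(\Gamma))$, this forces $\operatorname{dist}(\xi,j(\Gamma))<\delta$. So (8) is positive at $\xi$. Composing with the retraction and with $j^{-1}$ gives a map as in Step 3.

*Step 6: Contractibility implies that the instance is positive.* Take $z$ from Step 2. Approximate $j\circ z$ by a Lipschitz map $\xi(\theta)$ with $|\xi|\le R$ and $\ell_\theta(\xi)\ge\phi(\xi)+1/2$.

It remains to recover $\theta$ from the current state. Let $y=(q_1,q_2)$, and let $\tilde y$ be the projection of $(v_1,v_2)$ onto the disc of radius $3R\epsilon^2$. For fixed $x$, consider the map
$$(\tau,\sigma)\mapsto\Pi_\Theta\Big(\epsilon^{-4}\big[y-\tfrac12\big|v+(1+\epsilon^3\tau)e_0\big|\,\tilde y\big]\Big).$$
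It is a contraction of $\Theta$, with constant at most $3R\epsilon/2<1$. Its fixed point $\hat\theta(x)$ is locally Lipschitz in $x$.

Now follow the trajectory from $x_\theta$ with constant input $n(\xi(\theta))$, for $0\le t\le3$. Along it,
$$\big|v+(1+\epsilon^3\tau)e_0\big|=t,\qquad\tilde y=\dot y,\qquad y-\tfrac12t\dot y=\epsilon^4(\tau,\sigma).$$
Hence $\hat\theta(x(t))=\theta$. Lemma 3 applies to $\kappa(x)=n(\xi(\hat\theta(x)))$. ∎

### C. A Fixed Obstacle in Three Dimensions

For $d=3$ the variable $\xi$ lies in a plane, which cannot contain the complex $P$. We instead store integers as winding numbers around two points.

**Lemma 4.** No algorithm decides whether a system of the following form has a solution in integers $\alpha_i^+,\alpha_i^-$, $0\le i\le N$:

(i) $\alpha_0^+=\alpha_0^-=1$;

(ii) homogeneous linear equations with integer coefficients, each involving only $\alpha^+$ or only $\alpha^-$;

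(iii) equations $\alpha_i^+\alpha_j^-=\alpha_j^+\alpha_i^-$, for disjoint pairs $\{i,j\}$ that do not contain $0$.

*Proof.* A fresh pair of indices and four copying equations of type (ii) impose any relation $\alpha^+_{k_1}\alpha^-_{k_2}=\alpha^+_{k_3}\alpha^-_{k_4}$. Represent each variable $z_k$ of (F3) by $\alpha_k^+$. The relation $\alpha_k^+\alpha_0^-=\alpha_0^+\alpha_k^-$ gives $\alpha_k^-=z_k$. The relation $\alpha_i^+\alpha_j^-=\alpha_k^+\alpha_0^-$ then expresses $z_iz_j=z_k$. The remaining equations of (F3) are of type (ii), with $\alpha_0^+$ as the constant $1$. ∎

**Theorem 3.** Fix $d\ge3$. There are a rational polytope $\mathcal O$ and an algorithm that converts a system as in Lemma 4 into an initial set $\mathcal I$ such that:

1. The set $\mathcal I$ is a finite union of rational triangles, possibly degenerate, and each of its states is kept safe by some constant input.
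2. The instance $(\mathcal O,\mathcal I)$ is positive if the system is solvable, and negative otherwise.

In particular, existence of a CBF for (2) is undecidable for this fixed obstacle.

*Proof.* We take $d=3$. For larger $d$, let $\phi$ and $\ell_\theta$ ignore the additional coordinates of $\xi$, and set those coordinates to zero in the controller.

*Step 1: The obstacle.* Let $c=(4,0)$ and $c_\pm=(4,\pm2)$. Define
$$\phi(\xi)=\max\{0,\ 1-|\xi-c_+|,\ 1-|\xi-c_-|\}.$$
Lemma 2 with $R=8$ and $\mu=1/16$ fixes $\epsilon$ and $\mathcal O$.

Let $\mathbb D$ be the closed disc with centre $c$ and radius $4$. It contains $0$ and lies in $\{\xi_1\ge0\}$. Let $Y_\pm$ be $\mathbb D$ with the open unit disc around $c_\pm$ removed, and let $Y=Y_+\cap Y_-$. Then $\phi=0$ on $Y$.

Throughout we set $\omega=0$, and identify $(a_0,a)\in\mathbb R^3$ with the affine function $a_0+a^\top\xi$. We use the functions
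$$\ell^0=\tfrac34,\qquad\ell^\pm(\xi)=1\mp\tfrac18\xi_2,\qquad\ell^g(\xi)=\tfrac18\big[g^\top(\xi-c)-3\big],$$
where $g$ ranges over the boundary of $[-1,1]^2$. The functions $(1-s)\ell^0+s\ell^g$ with $1/16\le s\le1$ form an embedded annulus $\mathcal A\subset\mathbb R^3$, made of four trapezoids.

*Step 2: A complex for the equations.* We build a two-dimensional complex $X$ and a piecewise affine map $z\mapsto\ell_z$ from $X$ to $\mathbb R^3$.

- Start with circles $\gamma_0,\dots,\gamma_N$ joined at one point. For each pair in (iii), attach a disc along $\gamma_i\gamma_j\gamma_i^{-1}\gamma_j^{-1}$. On this part, $\ell_z=\ell^0$.
- For each equation $\sum_ik_i\alpha_i^\pm=0$, attach a disc *of sign* $\pm$ along $\prod_i\gamma_i^{k_i}$. Across an outer collar, $\ell_z$ runs along the segment from $\ell^0$ to $\ell^\pm$. On the remaining central disc, $\ell_z=\ell^\pm$.
- Add $\mathcal A$, mapped by the identity. Join its rim $s=1/16$ to $\gamma_0$ by a cylinder, so that $\gamma_0$ corresponds to one counterclockwise turn of $g$ starting at $(-1,0)$. On the cylinder, $\ell_z$ takes values in the convex hull of $\ell^0$ and that rim.

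Triangulate $X$ so that $\ell$ is affine on simplices, and so that all these parts and the circles $s=1/8$ and $s=1/4$ are subcomplexes. Sets such as $\{s\ge1/4\}$ are understood as subsets of $\mathcal A$. Direct evaluation gives the following bounds.

**(P1)** Outside the discs of sign $\mp$, we have $\ell_z(c_\pm)\le3/4$. On the rim $s=1$, we have $\ell_z(c_\pm)\le-1/8$.

**(P2)** We have $\ell_z(\xi)-\phi(\xi)\ge1/8$ in each of these cases:

- $z\notin\{s>1/4\}$ and $\xi\in Y$;
- $z$ lies in a central disc of sign $\pm$, and $\xi\in Y_\pm$;
- $z\in\mathcal A$ and $\xi=c+4g/|g|$.

**(P3)** Outside $\mathcal A$ we have $\ell_z(c)\ge3/4-9/128$. On $\{s\ge1/8\}$ we have $\ell_z(c)\le3/4-9/64$.

*Step 3: The initial set.* The complex $X$ need not embed in $\mathbb R^3$. We make $\ell$ injective on a thin part of $X$, and mark that part by a small lateral velocity.

Let $\lambda_w(z)$ be the barycentric coordinate of $z$ at the vertex $w$. Let $D$ be the set where the largest coordinate is attained at least twice. It is a one-dimensional polyhedron containing no vertex of $X$. Perturb the vertex images rationally, changing each $\ell_z$ by less than $1/32$ on $\mathbb D$, so that:

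- $\ell$ remains injective on $\mathcal A$;
- no four vertex images are coplanar;
- $\ell$ is injective on $D$.

The first condition holds by (F5), and the second is generic. For the third, realize $X$ in a standard simplex, so that $\ell$ is the restriction of a linear map to $\mathbb R^3$. The directions of chords of $D$ form a semi-algebraic set of dimension at most two. Annihilating a given direction imposes three linear conditions. The bad maps therefore form a semi-algebraic set of positive codimension. A suitable perturbation can be found by search, using (F1).

From now on $\ell$ is the perturbed map, and (P1)–(P3) hold up to an error of $1/32$. By (P3) and injectivity on $\mathcal A$, no point of $\{s\ge1/8\}$ shares its image with another point of $X$. By non-coplanarity, $\ell$ is locally injective away from the vertices. So $\ell$ is injective on the compact set $D\cup\{s\ge1/8\}$ and locally injective at each of its points. It follows that $\ell$ is injective on a neighbourhood of this set.

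Call a vertex *free* if it is not in $\{s\ge1/4\}$, and define
$$m(z)=\max_{w\text{ free}}\Big(\lambda_w(z)-\max_{w'\ne w}\lambda_{w'}(z)\Big)_+ .$$
The zero set of $m$ lies in $D\cup\{s\ge1/8\}$. We can therefore compute a rational $\rho\in(0,1/3)$ such that $\ell$ is injective on $\{m\le3\rho\}$. The compact sets
$$K_1=\ell(\{m\le\rho\}),\qquad K_2=\ell(\{2\rho\le m\le3\rho\})$$
are disjoint. Compute a rational $\chi_0\in(0,1)$ smaller than half their distance, and put
$$\chi(z)=\chi_0\,\Pi_{[0,1]}\big(3-m(z)/\rho\big).$$
Let $x_z$ be the state (5) with $(a_0,a)=\ell_z$, $\omega=0$ and $\chi=\chi(z)$. These parameters have norm below $8$. Define $\mathcal I=\{x_z:z\in X\}$. The map $z\mapsto x_z$ is rational and piecewise affine. Together with (P2) and Lemma 2(b), this gives assertion 1).

*Step 4: Continuous safety implies solvability.* Theorem 1 and Lemma 2(a) give a continuous $\xi:X\to\mathbb R^2$ with $\ell_z(\xi(z))>\phi(\xi(z))$. Since $\phi(c_\pm)=1$, property (P1) shows that $\xi$ avoids $c_\pm$ outside the discs of sign $\mp$. Let $\alpha_i^\pm$ be the winding number of $\xi\circ\gamma_i$ around $c_\pm$.

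Each disc of sign $\pm$ contracts its boundary while avoiding $c_\pm$. This gives the equations (ii).

Each commutator disc shows that two loops commute in the free group $\pi_1(\mathbb R^2\setminus\{c_+,c_-\})$. Commuting elements of a free group are powers of a common element. Their winding vectors are thus parallel, which gives (iii).

On the rim $s=1$ we have $\ell_z(\xi(z))>0>\ell_z(c_\pm)$. So $\xi(z)-c_\pm$ has positive inner product with the gradient of $\ell_z$. This gradient is within $1/128$ of $g/8$, and hence winds once around the origin. The annulus and the cylinder carry this winding number to $\gamma_0$, which gives (i).

*Step 5: A solution gives a selection that vanishes where $m\ge\rho$.* Map each $\gamma_i$ to a loop in $Y$, based at $0$, with winding numbers $\alpha_i^\pm$. Use $\partial\mathbb D$ for $\gamma_0$. For a pair in (iii), the two winding vectors are integer multiples of one integer vector, so we can use powers of one loop. The map then extends over the commutator discs with values in $Y$.

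By (ii), it extends over each disc of sign $\pm$, with values in $Y$ on the collar and in $Y_\pm$ on the central disc. Extend it over $\mathcal A$ by $c+4g/|g|$, and over the cylinder with values in $\partial\mathbb D$. Call the result $\xi^0$.

Consider a simplex $\Delta$ that has a free vertex. Put $Y_\Delta=Y_\pm$ if $\Delta$ lies in a central disc of sign $\pm$, and $Y_\Delta=Y$ otherwise. Then $\xi^0(\Delta)\subseteq Y_\Delta$. By (P2), $\ell_z-\phi\ge3/32$ on $Y_\Delta$ for every $z\in\Delta$.

For each free vertex $w$, choose a path $\pi_w:[0,1]\to\bigcap_{\Delta\ni w}Y_\Delta$ from $\xi^0(w)$ to $0$. This is possible because the intersection is $Y$, $Y_+$ or $Y_-$. Where $\lambda_w$ is the unique largest coordinate, define
$$\xi(z)=\begin{cases}\xi^0\big((1-2m/\rho)z+(2m/\rho)w\big),&m\le\rho/2,\\[2pt]\pi_w(2m/\rho-1),&\rho/2\le m\le\rho,\\[2pt]0,&m\ge\rho .\end{cases}$$
Where $m=0$, put $\xi=\xi^0$. The map $\xi:X\to\mathbb D$ is continuous and still sends each $\Delta$ into $Y_\Delta$. Hence $\ell_z(\xi(z))-\phi(\xi(z))\ge3/32$ on $X$.

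*Step 6: A memoryless feedback.* Since $\ell$ is injective on $\{m\le3\rho\}$, we may regard $\xi$ as a function of $\ell_z$ there. Extend this function to a map $\mathbb R^3\to\mathbb D$ by Tietze's theorem and projection onto $\mathbb D$. Smooth it, and multiply it by a Lipschitz cutoff that equals $1$ on $K_1$ and $0$ on the $\chi_0$-neighbourhood of $K_2$. The cutoff does not spoil the approximation, because $\xi=0$ where $m\ge\rho$. We obtain a locally Lipschitz map $\hat\xi:\mathbb R^3\to\mathbb D$ that vanishes on that neighbourhood and satisfies
$$\ell_z(\hat\xi(\ell_z))\ge\phi(\hat\xi(\ell_z))+\mu\qquad\text{whenever }m(z)\le3\rho .$$

Let $v^*=(-1,\epsilon^7\chi_0,0)$, and define
$$\hat q(x)=q-\tfrac12|v-v^*|(v+v^*),\qquad\hat\ell(x)=\big(\epsilon^{-6}(\hat q_0-1),\ \epsilon^{-4}\hat q_1,\ \epsilon^{-4}\hat q_2\big),$$
$$\zeta(x)=\Pi_{[0,1]}\big(v_1/(\epsilon^7\chi_0)\big),\qquad\kappa(x)=n\big(\zeta(x)\,\hat\xi(\hat\ell(x))\big).$$
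Under any constant unit input,
$$q(0)=q(t)-\tfrac12|v(t)-v(0)|\,\big(v(t)+v(0)\big). \tag{9}$$
We check the hypothesis of Lemma 3 for each $x_z$.

- If $m(z)\le2\rho$, then $v(0)=v^*$. Use the input $n(\hat\xi(\ell_z))$. By (9), $\hat\ell(x(t))=\ell_z$. Since $\mathbb D\subset\{\xi_1\ge0\}$, the component $v_1$ does not decrease, so $\zeta=1$. Thus $\kappa$ returns this input.
- If $2\rho<m(z)<3\rho$, use the input $n(0)=e_0$. We have $|v(0)-v^*|\le\epsilon^7\chi_0$. For $t\le3$, equation (9) gives $|\hat q-q(0)|\le4\epsilon^7\chi_0$. Hence $|\hat\ell-\ell_z|\le4\epsilon\chi_0<\chi_0$. So $\hat\xi(\hat\ell)=0$ and $\kappa=e_0$.
- If $m(z)\ge3\rho$, use $e_0$ again. Then $v_1$ stays zero, so $\zeta=0$ and $\kappa=e_0$.

In the last two cases $\xi(z)=0$, so the value $0$ satisfies the condition of Lemma 2(b). By Lemma 3, the instance is positive. ∎

### D. Consequences for Convex Co-Design

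**Corollary 3.** For either family of instances in Theorems 2 and 3, the following hold.

1. Every property that is implied by a strict polynomial co-design, and that implies continuous safety, is undecidable.
2. No algorithm converts each instance into a finite semi-definite program, or any other semi-algebraic feasibility problem with rational data, that is feasible exactly when a CBF exists.
3. Among the instances that have a polynomial CBF, its least degree is not bounded by any computable function of the size of the instance.

*Proof.* A property as in 1) holds on the positive instances and fails on the negative ones. Deciding it would contradict (F2) or Lemma 4. Assertion 2) follows from 1) and (F1). For 3), existence of a polynomial CBF of degree at most $k$ is a first-order statement about its coefficients. A computable degree bound would make existence of a polynomial CBF decidable, contrary to 1). ∎

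A search over rational polynomials, checked by (F1), finds a strict polynomial co-design whenever one exists. Corollary 3 says that no computable rule can tell such a search when to give up.

The difficulty does not come from trajectories that graze the obstacle. Replacing $\mathcal O$ by any compact convex set within Hausdorff distance $\epsilon^7$ changes $\beta$ by at most $\epsilon^7$ on unit vectors. Lemma 2 allows for this change, so both proofs give the same answer for the perturbed obstacle. In Theorem 3, this margin is the same for all instances.

## V. Conclusion

For a double integrator with a Euclidean input bound and one convex obstacle, existence of a CBF is undecidable from dimension three with polyhedral initial sets, and from dimension six with convex ones. Hence any sound and terminating extension of the co-design method of [1] must miss some of these problems that have polynomial solutions. Completeness is possible under additional structure, such as a product of convex sets of initial positions and velocities.

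Several questions are not settled here. In the plane we decide safety under continuous controllers with memory, but not existence of a CBF on the original state space. Convex initial sets in dimensions three to five remain open. The results also do not address polytopic input sets, or the global design of [1], in which no initial set is prescribed.
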